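# How sparse is distributed soft thresholding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sparsity of the estimates computed by the distributed iterative soft thresholding algorithm (DISTA), when $N$ sensors take $m$ Gaussian measurements each of a $k$-sparse signal of length $n$. On every network and for every tuning, if the nodes detect the signal, then the false positive rate at some node is at least about $\mathbb P(|Z|>\sqrt{m/k})$, where $Z$ is standard normal. Adding sensors does not lower this bound. Exact support recovery has a sharp threshold at $m=2k\log(N(n-k))$, the same as with no communication. Between this threshold and the centralized one, we determine the number of false positives to first order, for noise-free data and vertex-transitive networks of subpolynomial size. It depends on the graph, but not on the temperature, the threshold, or the stepsize. Finally, we show that reordering the steps of the algorithm multiplies the required number of measurements by a return probability of the random walk on the graph.

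**Keywords.** Distributed compressed sensing, support recovery, false positives, consensus penalty, cavity field.

## I. Introduction

In distributed compressed sensing, a network reconstructs a sparse signal although no sensor has enough measurements to do so alone. Ravazzi, Fosson, and Magli [1] designed DISTA for this task. Each node averages its estimate with those of its neighbors, adds a local gradient term, and applies soft thresholding. The iterates converge to a minimizer of a Lasso functional with a quadratic consensus penalty, whose strength is set by a temperature $q$. As $q\to0$, the local estimates approach the centralized Lasso.

In this work, we ask whether these estimates are sparse. Thresholding is the last operation of each iteration, and the estimates can be made arbitrarily close to a sparse vector, so one would expect them to be. The question matters for small devices, because the nonzero entries are what a node has to store and transmit.

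The answer is negative whenever $m$ is of order $k$ or less. If $m=k$, for instance, some node has at least about 32% of its off-support entries different from zero, however many sensors there are and however small $q$ is. The reason is that soft thresholding shrinks the true coefficients, which leaves a residual at the nodes. The Lasso adds up the correlations of these residuals with a spurious coordinate before comparing them with a threshold, so they largely cancel. In DISTA each node faces its own correlation. The neighbors only shift it by an amount that does not depend on the node's own sensing column, and such a shift cannot make a zero more likely.

We turn this observation into a nonasymptotic lower bound, a sharp threshold for support recovery, and an asymptotically exact count of the false positives. The count shows that the lower bound is attained on complete graphs and exceeded on graphs of bounded degree. We also find the sharp threshold of a reordered iteration, which does benefit from the network.

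## II. Problem formulation

### A. Notation

The node set is $\mathcal V$, and $N=|\mathcal V|$. For $X\in\mathbb R^{n\times N}$, the column of node $v$ is $(X)_v$ or $x_v$, with entries $x_{v,i}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Soft thresholding, $\eta_\alpha(x)=\operatorname{sgn}(x)\max(|x|-\alpha,0)$, acts elementwise. The abbreviation w.h.p. means with probability tending to one.

For a standard normal $Z$ and $s\ge0$, let
$$p(s)=\mathbb P(|sZ|>1).$$
This function is increasing, $p(s)\le e^{-1/(2s^2)}$, and $\log p(s)\sim-1/(2s^2)$ as $s\to0$. For every real $c$,
$$\mathbb P(|sZ+c|\le1)\le1-p(s),\tag{1}$$
and for $s>0$ the left side is strictly decreasing in $|c|$.

### B. Model and assumptions

Node $v$ observes $y_v=A_vx_0+\xi_v$. The matrices $A_v\in\mathbb R^{m\times n}$ are independent, with independent $\mathsf N(0,1/m)$ entries and columns $a_{v,i}$. The noise is independent of the matrices and otherwise arbitrary.

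The deterministic signal $x_0$ has support $S$ of size $k\ge1$ and signs $\sigma\in\{\pm1\}^S$. Let $B_v$ consist of the columns of $A_v$ in $S$, and let $B$ be the $Nm\times k$ matrix that stacks the $B_v$.

The weight matrix $P$ is symmetric, stochastic, and adapted to the communication graph $\mathcal G$. We set $W=P^2$ and $L=I-W$.

We say that $X$ *detects* $x_0$ if $\operatorname{sgn}(x_{v,S})=\sigma$ for all $v$. Every sufficiently accurate estimate does so. The number of false positives at $v$ is
$$\mathrm{FP}_v(X)=\#\{i\notin S:x_{v,i}\ne0\}.$$
We call $X$ *exact* if it detects $x_0$ and no node has a false positive.

### C. Distributed iterative soft thresholding

Given deterministic parameters $q\in(0,1)$ and $\alpha,\tau_v>0$, DISTA iterates the map
$$(\Gamma X)_v=\eta_\alpha\!\left[(1-q)(XW)_v+q\big(x_v+\tau_vA_v^{\mathsf T}(y_v-A_vx_v)\big)\right].$$
Put $\lambda_v=\alpha/(q\tau_v)$ and $\beta=\alpha/(1-q)$, and define the scaled residuals $u_v=(y_v-A_vx_v)/\lambda_v$. Then $\Gamma X=X$ if and only if
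$$z_v:=A_v^{\mathsf T}u_v-\beta^{-1}(XL)_v\in\partial\|x_v\|_1\qquad\text{for all }v.\tag{2}$$
The fixed points are therefore the minimizers of the convex, coercive functional
$$\mathcal F(X)=\sum_v\left[\frac{\|y_v-A_vx_v\|^2}{2\lambda_v}+\|x_v\|_1\right]+\frac{\operatorname{tr}(XLX^{\mathsf T})}{2\beta}.\tag{3}$$
The map $\Gamma$ is a proximal gradient step for (3), and its iterates converge when $\tau_v\|A_v\|^2<1$ for all $v$ [1], [2]. An entry that is nonzero in the limit is nonzero in all late iterates.

We denote by $X^\star$ any measurable choice of fixed point, such as the limit of DISTA. For a common stepsize $\tau$, we write $\lambda=\lambda_v$ and $\gamma=\beta/\lambda=q\tau/(1-q)$. Note that $\gamma$ does not depend on $\alpha$.

## III. A cavity model for the false positives

### A. Description

Fix $i\notin S$. By (2), the $i$-th row of $X^\star/\beta$ minimizes
$$\mathcal H_g(h)=\tfrac12h^{\mathsf T}Lh+\|h\|_1-g^{\mathsf T}h,\qquad h\in\mathbb R^{\mathcal V},$$
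where $g_v=a_{v,i}^{\mathsf T}u_v$. No tuning parameter appears explicitly in this problem.

Suppose that $\mathcal G$ is connected, with positive weights on its edges. For any $g$, let $h^{(v)}(g)$ be the unique minimizer of $\mathcal H_g$ subject to $h_v=0$. It is characterized by
$$h_v=0,\qquad h_w=\eta_1\big(g_w+(Wh)_w\big)\quad(w\ne v).\tag{4}$$
The *cavity field* $c_v(g)=(Wh^{(v)}(g))_v$ is the pull that the network exerts on node $v$ when that node is held at zero. It does not depend on $g_v$. We define
$$\rho_v(s)=\mathbb P\big(|g_v+c_v(g)|>1\big),\qquad g\sim\mathsf N(0,s^2I).\tag{5}$$
We will prove that this is the false positive rate of DISTA, for an explicit $s$ close to $\sqrt{k/m}$.

### B. Discussion and comparison with related work

*1) Consensus penalties.* Convergence of DISTA is established in [1], [3]. The closest statistical analysis is that of Ji, Scutari, Sun, and Honnappa [4]. They prove that, with a sufficiently strong consensus penalty, minimizers of (3) attain the centralized squared error rate without any condition on the local sample size. Theorems 1 and 2 below show that the corresponding statement for the support is false at every penalty strength. Their proofs use only that $W$ is symmetric and stochastic, so they also cover the estimator of [4] with isotropic Gaussian data. Sufficient conditions for variable selection with general $\ell_1$ plus quadratic penalties are given in [5]. We know of no earlier sharp support threshold or false positive count for (3).

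*2) Averaging of sparse vectors.* Yuan, Zaheer, and Reddi [6] observe that the average of sparse client models is dense, and they propose averaging before thresholding. Bolouri [7] makes this explicit for orthogonal designs, where the support of the average is generically the union of the local supports. Our results concern each node's own vector, after thresholding and at convergence, with underdetermined local data.

*3) The centralized Lasso.* Wainwright [8] proved the threshold $2k\log(n-k)$ for sign recovery. We use his primal-dual witness method and the certificate of Fuchs [9]. Shrinkage as a cause of false discoveries is analyzed in [10]. Removing a variable to gain independence is the usual cavity, or leave-one-out, idea (see, e.g., [11]). The passage from joint probabilities to a Chernoff bound follows [12].

## IV. Main results

### A. Theoretical results

The first theorem holds for all dimensions, networks, tunings, and noise distributions.

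**Theorem 1 (Unavoidable false positives).** *Let $r>0$ and $\delta\in(0,1)$, and put*
$$s_r=\left(\sqrt{\frac mk}+\frac r{\sqrt{Nk}}\right)^{-1},\qquad K=(n-k)\,p(s_r).$$
*Then*
$$\mathbb P\Big(X^\star\text{ detects }x_0\text{ and }\max_v\mathrm{FP}_v(X^\star)\le(1-\delta)K\Big)\le e^{-r^2/2}+Ne^{-\delta^2K/2}.$$

If the tuning is selected from the data among a fixed list of candidates, the proof applies with the last term multiplied by the length of the list.

**Theorem 2 (Threshold for support recovery).** *Let $k\to\infty$ and $n-k\to\infty$, with arbitrary $N$ and $P$. Put $\ell=\log(N(n-k))$ and fix $\varepsilon>0$.*

*(a) If $m\le(2-\varepsilon)k\ell$, then for any tuning and noise, w.h.p. $X^\star$ is not exact.*

*(b) Let $m\ge(2+\varepsilon)k\ell$ and let the stepsize be common. Suppose that $2\lambda\sqrt k\le\min_{i\in S}|x_{0,i}|$ and that $\max_v\|\xi_v\|/(\lambda\sqrt k)\to0$ in probability. Then, for any $q$, w.h.p. the fixed point is unique and exact.*

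The case $P=I$ is included, so communication does not move the threshold. In contrast, part (b) applied to a single node holding all the data shows that a fusion center needs only $Nm\ge(2+\varepsilon)k\log n$. We describe the range between the two thresholds under the following assumptions.

**Assumption 1.** $\mathcal G$ is connected and $d$-regular, counting a self-loop at each node. The nonzero weights equal $1/d$, and $N\ge2$.

**Assumption 2.** The data are noise-free, the stepsize is common, and $n\to\infty$. For a fixed $\kappa>0$,
$$n^\kappa\le k\le n^{1-\kappa},\qquad N\le n^{o(1)},\qquad \frac{2k}N\le m\le k\,n^{o(1)},$$
$$q\le1-\kappa,\qquad \tau\le(1-\kappa)\frac mn.$$

The bound on $\tau$ is the convergence condition of [1] with a margin, since $\|A_v\|^2\sim n/m$.

**Theorem 3 (Number of false positives).** *Let Assumptions 1 and 2 hold, fix $\varepsilon>0$, and let*
$$\frac{(2+\varepsilon)k\log n}N\le m\le(2-\varepsilon)k\log n,\qquad s=\left(\frac mk-\frac1N\right)^{-1/2}.\tag{6}$$
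*Suppose that $\mathcal G$ is vertex-transitive, or else that $q^2p(s)\le n^{-\kappa}$. Then w.h.p. both of the following hold.*

*(a) As $\alpha\to0$, all fixed points converge to $x_0\mathbf 1^{\mathsf T}$. In particular, they detect $x_0$ for all small $\alpha$.*

*(b) Uniformly over all $\alpha>0$, all fixed points $X$ that detect $x_0$, and all nodes $v$,*
$$\mathrm{FP}_v(X)=(1+o(1))\,n\,\rho_v(s).$$

The first alternative covers complete graphs, rings, tori, and hypercubes. The second covers every graph of Assumption 1 at low temperature. Decreasing $\alpha$ thus drives the error to zero and leaves the number of false positives unchanged to first order. Decreasing $q$ does not reduce that number either.

**Proposition 4 (Role of the topology).** *Under Assumption 1, $p(s)\le\rho_v(s)\le Np(s)$. Moreover, uniformly for $s$ in a compact subset of $(0,\infty)$:*

*(a) if $d/\log N\to\infty$, then $\rho_v(s)-p(s)\to0$;*

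*(b) if $d$ is bounded, then $\rho_v(s)-p(s)$ is bounded away from zero.*

In the setting of Theorem 3, every node therefore has $n^{1-m/(2k\log n)+o(1)}$ false positives. On complete graphs with $m/k\to\mu\in(0,\infty)$, the false positive rate tends to $\mathbb P(|Z|>\sqrt\mu)$, so the constant in Theorem 1 is optimal.

Finally, suppose that the gradient step precedes the two averaging steps:
$$x_v(t+1)=\eta_\alpha\Big[\sum_wW_{v,w}\big(x_w(t)+\tau A_w^{\mathsf T}(y_w-A_wx_w(t))\big)\Big].\tag{7}$$
This order is known from diffusion and distributed proximal methods [13], [14]. Like DISTA, it uses two exchanges per iteration and no dual variables.

**Theorem 5 (Reordered iteration).** *Let Assumptions 1 and 2 hold, fix $\varepsilon>0$, and put $\omega=\max_v(P^4)_{v,v}$.*

*(a) If $m\le(2-\varepsilon)\,\omega k\log n$, then w.h.p. there is no $\alpha>0$ for which (7) has an exact fixed point.*

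*(b) If $m\ge(2+\varepsilon)\,\omega k\log n$, then w.h.p., for all small $\alpha$, the iterates of (7) converge from any initial condition to a unique fixed point, and they are exact after finitely many steps.*

Since $1/N\le\omega\le1/d$, the reordering saves at least a factor $d$ in measurements. On the complete graph it reaches the centralized threshold. It makes the estimates sparse, although the exchanged vectors still contain dense gradients.

All proofs are in the Appendix.

### B. Numerical values

The table evaluates the limiting lower bound $\mathbb P(|Z|>\sqrt{m/k})$. No simulation is involved.

| $m/k$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| False positive rate | 0.62 | 0.48 | 0.32 | 0.16 | 0.046 |

Theorem 1 is also informative at moderate sizes. Take $n=1000$, $k=20$, $m=5$, and $N=100$, with $r=4$ and $\delta=1/4$. For any network and tuning, with probability above $0.999$, either some node misses a true sign or some node has more than 400 false positives.

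## V. Concluding remarks

The accuracy of DISTA is governed by the total number of measurements, whereas its sparsity is governed by the number per node. In the setting of Theorem 3 with small $\alpha$, a final hard thresholding removes the spurious entries from the output. They are nevertheless stored and transmitted throughout the late iterations.

Theorems 1 and 2 allow arbitrary symmetric weights. The exact count has been proved only for noise-free data under the hypotheses of Theorem 3. Its extension to noise, and to graphs without symmetry at fixed temperature with $m$ of order $k$, remains open.

## Appendix

We use the following standard facts, in which $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$.

- **(G1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$ [15].
- **(G2)** With probability at least $1-2e^{-r^2/2}$, all singular values of $G$ are within $\sqrt b+r$ of $\sqrt a$ [15].
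- **(G3)** For fixed $x\ne0$, the ratio $\|x\|^2/\big(x^{\mathsf T}(G^{\mathsf T}G)^{-1}x\big)$ has law $\chi^2_{a-b+1}$ [16].

### A. Proofs of Theorems 1 and 2

All minimizers of $\mathcal F$ on a given subspace have the same $A_vx_v$ and the same $XL$. Indeed, each convex term of (3) must be affine on the segment joining two minimizers. They consequently have the same $u_v$ and $z_v$.

Let $u$ stack the scaled residuals of $X^\star$, and put $\nu_v=\|u_v\|/\sqrt m$.

**Lemma 6.** *Outside an event of probability at most $e^{-r^2/2}$, which depends only on $B$, if $X^\star$ detects $x_0$ then $N^{-1}\sum_v\nu_v^2\ge s_r^2$.*

*Proof.* Sum (2) over $v$, on the coordinates in $S$. Since $L\mathbf 1=0$, we obtain $B^{\mathsf T}u=N\sigma$, and hence $Nk\le\|u\|\,\|B\sigma\|$. The vector $B\sigma$ has law $\mathsf N(0,(k/m)I_{Nm})$. By (G1), its norm is at most $\sqrt{k/m}\,(\sqrt{Nm}+r)$ with probability at least $1-e^{-r^2/2}$. On this event $\|u\|/\sqrt{Nm}\ge s_r$. ∎

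**Lemma 7.** *For every $J\subseteq\mathcal V\times S^c$ and every Borel set $U\subseteq[0,\infty)^{\mathcal V}$,*
$$\mathbb P\big(X^\star\text{ vanishes on }J,\ \nu\in U\big)\le\sup_{\nu'\in U}\prod_{(v,i)\in J}\big(1-p(\nu'_v)\big).$$

*Proof.* Let $X^J$ be the least-norm minimizer of $\mathcal F$ among matrices vanishing on $J$, with associated $u^J$ and $\nu^J$. The columns $a_{v,i}$ with $(v,i)\in J$ enter neither the measurements nor this restricted problem. They are therefore independent of $(X^J,u^J)$.

If $X^\star$ vanishes on $J$, it also solves the restricted problem, so $u=u^J$ and $X^\star L=X^JL$. By (2), the event in the statement then implies $\nu^J\in U$ and
$$\big|a_{v,i}^{\mathsf T}u_v^J-\beta^{-1}(X^JL)_{v,i}\big|\le1\qquad\text{for all }(v,i)\in J.$$
Given $(X^J,u^J)$, the variables $a_{v,i}^{\mathsf T}u_v^J$ are independent centered Gaussians with standard deviations $\nu_v^J$. The claim follows from (1). ∎

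**Proof of Theorem 1.** Fix $v$, and put $E=\{\nu_v\ge s_r\}$ and $p=p(s_r)$. Let $I_i$ be the indicator of $x^\star_{v,i}=0$. For $\theta\ge0$,
$$e^{-\theta\,\mathrm{FP}_v}=\prod_{i\notin S}\big(e^{-\theta}+(1-e^{-\theta})I_i\big).$$
Expanding the product and applying Lemma 7 to each term gives
$$\mathbb E\big[e^{-\theta\,\mathrm{FP}_v};E\big]\le(1-p+pe^{-\theta})^{n-k}\le e^{-K(1-e^{-\theta})}.$$
Take $\theta=\delta$ and use $1-e^{-\delta}\ge\delta-\delta^2/2$. Markov's inequality yields
$$\mathbb P\big(\mathrm{FP}_v\le(1-\delta)K,\ E\big)\le e^{-\delta^2K/2}.$$
Outside the exceptional event of Lemma 6, detection forces $\nu_v\ge s_r$ for some $v$. A union bound completes the proof. ∎

**Proof of Theorem 2.** (a) The function $x\mapsto p(\sqrt x)$ has derivative $(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$, so it is convex on $[0,1/3]$. Suppose that $N^{-1}\sum_v\nu_v^2\ge s_r^2$. Either some $\nu_v^2$ exceeds $1/3$, or Jensen's inequality applies. In both cases
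$$\sum_vp(\nu_v)\ge\min\{p(3^{-1/2}),\,Np(s_r)\}.$$
Lemma 6 and Lemma 7 with $J=\mathcal V\times S^c$ now give
$$\mathbb P(X^\star\text{ is exact})\le e^{-r^2/2}+\exp\big(-(n-k)\min\{p(3^{-1/2}),\,Np(s_r)\}\big).$$
Choose $r=k^{1/4}$. Then $1/s_r\le\sqrt{(2-\varepsilon)\ell}+o(1)$, so $N(n-k)p(s_r)\ge e^{(\varepsilon/2-o(1))\ell}\to\infty$. Both terms tend to zero.

(b) Since $k/m\to0$ and $\ell/m\to0$, (G2) with $r=2\sqrt\ell$ shows that w.h.p. all singular values of all $B_v$ are $1+o(1)$. Let $F=(f_v)\in\mathbb R^{k\times N}$ solve the positive definite system
$$\gamma^{-1}(FL)_v+B_v^{\mathsf T}B_vf_v=\sigma-B_v^{\mathsf T}\xi_v/\lambda,\qquad v\in\mathcal V.$$
At a node maximizing $\|f_v\|$ we have $\langle(FL)_v,f_v\rangle\ge0$, because $W$ is stochastic. Taking the inner product of that node's equation with $f_v$ gives $\max_v\|f_v\|\le(1+o(1))\sqrt k$.

Define $X$ by $x_{v,S}=x_{0,S}-\lambda f_v$ and $x_{v,S^c}=0$. It is exact by the bound on $\lambda$, and it satisfies (2) on $S$. Its residuals $u_v=B_vf_v+\xi_v/\lambda$ have norm at most $(1+o(1))\sqrt k$ and are independent of the columns outside $S$. For $i\notin S$ we have $z_{v,i}=a_{v,i}^{\mathsf T}u_v$. The conditional probability that one of these has modulus at least 1 is at most
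$$\exp\big(\ell-(1-o(1))\,m/(2k)\big)\to0.$$
Thus w.h.p. $X$ is a fixed point with $|z_{v,i}|<1$ off $S$. Any other fixed point has the same $z_v$, so it vanishes off $S$. It also has the same $A_vx_v$, so it equals $X$ by injectivity of $B_v$. ∎

### B. Proof of Theorem 3

We construct an approximate fixed point whose off-support rows are conditionally independent. We then show that its residuals are close to the true ones, and count the zeros using the cavity field.

Write $a\lesssim b$ if $a\le n^{o(1)}b$, with a deterministic factor that is uniform over the nodes. For random quantities, the bound is asserted w.h.p. for all nodes simultaneously. Since $N\lesssim1$, Markov's inequality turns $\mathbb EY_v\lesssim b$ into $Y_v\lesssim b$ for nonnegative $Y_v$.

Let $s$ be as in (6), and put
$$\Sigma_v=B_v^{\mathsf T}B_v,\qquad\Sigma=N^{-1}\sum_v\Sigma_v,\qquad f^\circ=\Sigma^{-1}\sigma.$$
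Assumption 2 and (G2) give
$$\frac mk,\ \frac km,\ s,\ \frac1s,\ \|B_v\|,\ \|\Sigma^{-1}\|\lesssim1,\qquad\|A_v\|^2\le(1+o(1))\frac nm,\qquad\gamma\lesssim\frac{qk}n.\tag{8}$$

**Lemma 8.** *Under Assumption 1, if $\min_vh_v\le0\le\max_vh_v$, then $\|h\|^2\le N^4\,h^{\mathsf T}Lh$.*

*Proof.* We have $h^{\mathsf T}Lh=\frac12\sum_{v,w}W_{v,w}(h_v-h_w)^2$, and $W_{v,w}\ge d^{-2}\ge N^{-2}$ for neighbors. Apply the Cauchy–Schwarz inequality along a path joining a minimum of $h$ to a maximum. This gives $h^{\mathsf T}Lh\ge N^{-3}(\max h-\min h)^2\ge N^{-4}\|h\|^2$. ∎

**Lemma 9.** *Let Assumptions 1 and 2 hold. Let $R\in\{I,W\}$, and let $\gamma$ be any positive number with $\gamma\lesssim n^{-\kappa}$. Then w.h.p. the system*
$$\gamma^{-1}(FL)_v+\sum_wR_{v,w}\Sigma_wf_w=\sigma,\qquad v\in\mathcal V,\tag{9}$$
*has a unique solution, and*
$$\|f_v-f^\circ\|\lesssim n^{-\kappa}\sqrt k,\qquad\left|\frac{\|B_vf_v\|}{s\sqrt m}-1\right|\lesssim n^{-\kappa/2}.$$

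*Proof.* Let $F$ solve (9) with $\sigma$ replaced by $\sigma'\in\{0,\sigma\}$. Write $F=\bar f\mathbf 1^{\mathsf T}+F^\perp$ with $F^\perp\mathbf 1=0$. Taking the inner product with $F^\perp$ and applying Lemma 8 to each row gives
$$\gamma^{-1}N^{-4}\|F^\perp\|_F^2\le\max_w\|\Sigma_w\|\,\|F\|_F\|F^\perp\|_F.$$
Hence $\|F^\perp\|_F\lesssim\gamma\|F\|_F$, and so $\|F^\perp\|_F\lesssim\gamma\|\bar f\|$. Since $R$ is doubly stochastic, averaging the equations over $v$ gives $\|\bar f-\Sigma^{-1}\sigma'\|\lesssim\gamma\|\bar f\|$. For $\sigma'=0$ this forces $F=0$, so the system is invertible. For $\sigma'=\sigma$ it gives $\|\bar f\|\lesssim\sqrt k$ and the first estimate.

By (G3), $\|Bf^\circ\|^2/N=\sigma^{\mathsf T}\Sigma^{-1}\sigma$ has the law of $kNm/\chi^2_{Nm-k+1}$. It therefore equals $kNm/(Nm-k)=ms^2$, up to a relative error $\lesssim k^{-1/2}$. The law of $Bf^\circ=NB(B^{\mathsf T}B)^{-1}\sigma$ is rotation invariant. Each block $B_vf^\circ$ thus carries a fraction $1/N$ of its squared norm, up to a relative error $\lesssim m^{-1/2}$. Together with the first estimate, this proves the second. ∎

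**Lemma 10.** *The function $\Psi_v(g)=g_v+c_v(g)$ is $(1+N^4)$-Lipschitz. If $h$ minimizes $\mathcal H_g$ on $\mathbb R^{\mathcal V}$, then $h_v\ne0$ when $|\Psi_v(g)|>1$, and $h_v=0$ when $|\Psi_v(g)|<1$.*

*Proof.* Put $\delta=h^{(v)}(g)-h^{(v)}(g')$. Monotonicity of the subdifferential gives $\delta^{\mathsf T}L\delta\le(g-g')^{\mathsf T}\delta$. Since $\delta_v=0$, Lemma 8 yields $\|\delta\|\le N^4\|g-g'\|$, which proves the Lipschitz bound.

If $h_v=0$, then $h=h^{(v)}(g)$, and the optimality condition at $v$ reads $|\Psi_v(g)|\le1$. Conversely, if $|\Psi_v(g)|<1$, then $h^{(v)}(g)$ satisfies all the optimality conditions and is a global minimizer. All minimizers share $Lh$, and hence the subgradient $g-Lh$. Its $v$-th entry is $\Psi_v(g)\in(-1,1)$, which forces $h_v=0$. ∎

**Lemma 11.** *Let $\theta=n^{-c}$ with $c>0$ fixed, and let $\hat g\sim\mathsf N(0,s^2I_N)$. Let $g$ have independent entries $\mathsf N(\mu_v,s_v^2)$ with $|\mu_v|+|s_v/s-1|\lesssim\theta$. For measurable $\phi$ with $\sup|\phi|\lesssim1$,*
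$$|\mathbb E\phi(g)-\mathbb E\phi(\hat g)|\lesssim\theta\,\mathbb E|\phi(\hat g)|+n^{-2}.$$

*Proof.* On the cube $\|g\|_\infty\le s\log n$, the logarithm of the ratio of the two densities has modulus $\lesssim\theta$. Under either law, the complement of the cube has probability smaller than any fixed power of $1/n$. ∎

**Proof of Theorem 3.** Write $p=p(s)$. By (6),
$$np\ge n^{\varepsilon/2-o(1)},\qquad N/s^2\ge(2+\varepsilon)\log n-1.\tag{10}$$
Let $F$ solve (9) with $R=I$ and $\gamma=q\tau/(1-q)$. Define
$$u_v^0=B_vf_v,\qquad g^i=(a_{v,i}^{\mathsf T}u_v^0)_{v\in\mathcal V}\quad(i\notin S).$$
Condition on a matrix $B$ satisfying the relevant bounds in (8) and the conclusions of Lemma 9. The $g^i$ are then independent and identically distributed, and Lemma 11 applies to them with $\theta=n^{-\kappa/2}$. None of the events used below depends on $\alpha$.

*Step 1: proof of (a).* Let
$$\mathcal K=\{g:\ |\mathbf 1^{\mathsf T}g|<N,\ \|g\|_\infty\le s\log n\}.$$
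The variance of $\mathbf 1^{\mathsf T}g^i$ is $(1+o(1))Ns^2$. By (10) and a union bound, w.h.p. every $g^i$ lies in $\mathcal K$.

Summing (9) over $v$ gives $B^{\mathsf T}u^0=N\sigma$. The vector $N^{-1}\sum_vA_v^{\mathsf T}u_v^0$ therefore equals $\sigma$ on $S$ and has entries of modulus less than 1 elsewhere. As $B$ is injective, this certifies that $x_0$ is the unique vector of least $\ell_1$ norm consistent with all measurements [9].

Every fixed point satisfies $\mathcal F(X)\le\mathcal F(x_0\mathbf 1^{\mathsf T})=N\|x_0\|_1$, so the fixed points are uniformly bounded. As $\alpha\to0$, both $\lambda$ and $\beta$ tend to zero. Any limit point thus has equal columns, which fit all measurements and have $\ell_1$ norm at most $\|x_0\|_1$. It must be $x_0\mathbf 1^{\mathsf T}$.

*Step 2: comparison with an approximate fixed point.* For $g\in\mathcal K$, the function $\mathcal H_g$ is coercive. Let $H(g)$ be its least-norm minimizer, and set $H=0$ outside $\mathcal K$.

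For $g\in\mathcal K$, the entries of the subgradient $g-LH(g)$ have their sum in $(-N,N)$. Hence the entries of $H(g)$ are neither all positive nor all negative. Lemma 8 gives
$$\|H(g)\|\le N^4\|LH(g)\|\le N^{9/2}(1+s\log n)\lesssim1.$$
Moreover, $H(g)=0$ if $\|g\|_\infty\le1$. By Lemma 11, $\mathbb P(H(g^i)\ne0)\lesssim p$.

For $b\in\mathbb R^k$, to be chosen, define $\tilde\Delta\in\mathbb R^{n\times N}$ by
$$\tilde\Delta_{v,S}=b-f_v/\gamma,\qquad\tilde\Delta_{v,i}=H_v(g^i)\quad(i\notin S).$$
By (9) and the definition of $H$,
$$(\tilde\Delta L)_v+\tilde z_v=A_v^{\mathsf T}u_v^0,\qquad\gamma A_v\tilde\Delta_v=-u_v^0+e_v,$$
where $\tilde z_{v,S}=\sigma$, $\tilde z_{v,i}\in\partial|\tilde\Delta_{v,i}|$ for $i\notin S$, and
$$e_v=\gamma\Big(B_vb+\sum_{i\notin S}a_{v,i}H_v(g^i)\Big).$$

Now let $X=x_0\mathbf 1^{\mathsf T}+\beta\Delta$ be any fixed point that detects $x_0$. By (2),
$$(\Delta L)_v+z_v=A_v^{\mathsf T}u_v,\qquad\gamma A_v\Delta_v=-u_v,$$
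with $z_{v,S}=\sigma$ and $z_{v,i}\in\partial|\Delta_{v,i}|$ for $i\notin S$. Subtract the two systems and take the inner product with $\gamma(\Delta-\tilde\Delta)$. Since $L$ is positive semidefinite and the subdifferential is monotone,
$$0\le\sum_v\langle u_v-u_v^0,\ \gamma A_v(\Delta_v-\tilde\Delta_v)\rangle=-\|u-u^0\|^2-\langle u-u^0,e\rangle.$$
Thus $\|u-u^0\|\le\|e\|$. Setting $\tilde g^i=(a_{v,i}^{\mathsf T}u_v)_{v\in\mathcal V}$, we obtain from (8)
$$\sum_{i\notin S}\|\tilde g^i-g^i\|^2\lesssim\frac nk\,\|e\|^2.\tag{11}$$

*Step 3: choice of $b$.* Split each $a_{v,i}$ into its component along $u_v^0$ and an orthogonal part $a_{v,i}^\perp$. Then
$$\sum_{i\notin S}a_{v,i}H_v(g^i)=T_v\frac{u_v^0}{\|u_v^0\|^2}+\zeta_v,$$
where
$$T_v=\sum_{i\notin S}g_v^iH_v(g^i),\qquad\zeta_v=\sum_{i\notin S}a_{v,i}^\perp H_v(g^i).$$
The $a_{v,i}^\perp$ are centered, mutually independent, and independent of all the $g^j$. Since $\mathbb E\|a_{v,i}^\perp\|^2\le1$, we get $\|\zeta_v\|^2\lesssim np$.

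Put $\bar T_v=(n-k)\,\mathbb E[\hat g_vH_v(\hat g)]$, so that $|\bar T_v|\lesssim np$. The variance of $T_v$ is $\lesssim np$. Lemma 11 compares its mean with $\bar T_v$ and gives
$$|T_v-\bar T_v|\lesssim\sqrt{np}+n^{1-\kappa/2}p.$$
By Lemma 9, $u_v^0/\|u_v^0\|^2$ differs from $B_vf^\circ/(ms^2)$ by a vector of norm $\lesssim n^{-\kappa/2}k^{-1/2}$. Combining these bounds,
$$\Big\|\sum_{i\notin S}a_{v,i}H_v(g^i)-\frac{\bar T_v}{ms^2}B_vf^\circ\Big\|^2\lesssim np+\frac{n^{2-\kappa}p^2}k.$$

If $\mathcal G$ is vertex-transitive, then $\bar T_v=\bar T$ does not depend on $v$, because $H$ commutes with graph automorphisms. Choose $b=-\bar Tf^\circ/(ms^2)$. Using $\gamma\lesssim k/n$, we obtain
$$\frac nk\|e\|^2\lesssim kp+n^{1-\kappa}p^2\lesssim n^{1-\kappa}p.$$
Otherwise choose $b=0$. This adds a term $\lesssim(n/k)\,\gamma^2(np)^2/k\lesssim q^2np^2$, which is at most $n^{1-\kappa}p$ by hypothesis. In both cases, (11) gives
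$$\sum_{i\notin S}\|\tilde g^i-g^i\|^2\lesssim n^{1-\kappa}p.\tag{12}$$

*Step 4: counting.* Let $\theta=n^{-\kappa/4}$. By (12) and the Lipschitz bound of Lemma 10,
$$|\Psi_v(\tilde g^i)-\Psi_v(g^i)|<\theta$$
for all but $\lesssim n^{1-\kappa/2}p$ indices $i$. This number is $o(n\rho_v(s))$, because conditioning on $c_v$ in (5) and using (1) gives $\rho_v(s)\ge p$.

The $i$-th row of $\Delta$ minimizes $\mathcal H_{\tilde g^i}$. For the remaining indices, Lemma 10 therefore gives
$$|\Psi_v(g^i)|>1+\theta\ \Longrightarrow\ x_{v,i}\ne0\ \Longrightarrow\ |\Psi_v(g^i)|>1-\theta.$$
Since $c_v$ does not depend on $g_v$, shifting $\Psi_v$ by $\pm\theta$ amounts to shifting the mean of $g_v$. Lemma 11, applied to each tail, yields
$$\mathbb P\big(|\Psi_v(g^i)|>1\pm\theta\big)=(1+o(1))\,\rho_v(s).$$
Up to the exceptional indices, $\mathrm{FP}_v(X)$ thus lies between two binomial variables that depend on neither $X$ nor $\alpha$. Both have mean $(1+o(1))n\rho_v(s)\ge n^{\varepsilon/2-o(1)}$. Chebyshev's inequality and a union bound over the $n^{o(1)}$ nodes prove (b). ∎

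### C. Proof of Proposition 4

The lower bound follows from (1), since $c_v$ is independent of $g_v$. If $\|g\|_\infty\le1$, then $h^{(v)}(g)=0$ and $|\Psi_v(g)|\le1$, which gives the upper bound.

Let $\Theta$ be the map on $\{h:h_v=0\}$ defined by the right side of (4). On this subspace, $0\le h^{\mathsf T}Wh\le(1-N^{-4})\|h\|^2$ by Lemma 8, so $\Theta$ is a contraction. It is also entrywise nondecreasing in $h$ and in $g$. Hence $h^{(v)}(g)$ is nondecreasing in $g$, and $\Theta\bar h\le\bar h$ implies $h^{(v)}(g)\le\bar h$.

(a) Fix $\delta>0$. Set $\bar h_v=0$ and $\bar h_w=\eta_1(g_w+\delta)$ for $w\ne v$. These latter entries have mean
$$\delta'=\int_0^\delta\mathbb P(|sZ+a|>1)\,da\in(0,\delta).$$
Each $(W\bar h)_w$ has mean at most $\delta'$. It is $d^{-1/2}$-Lipschitz in $g$, since $W$ is stochastic with entries at most $1/d$. By (G1),
$$\mathbb P\Big(\max_w(W\bar h)_w>\delta\Big)\le N\exp\!\Big(-\frac{d(\delta-\delta')^2}{2s^2}\Big)\to0.$$
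Outside this event $\Theta\bar h\le\bar h$, and so $c_v\le(W\bar h)_v\le\delta$. Since $c_v$ is an odd function of $g$, it tends to zero in probability. The claim follows from (5).

(b) Take a neighbor $w\ne v$. By monotonicity and (4), raising $g_w$ by more than 4 raises $h_w^{(v)}$ by more than 2, and hence raises $c_v$ by more than $2d^{-2}$. Given the other entries of $g$, the values of $g_w$ for which $|c_v|\le d^{-2}$ thus lie in an interval of length 4. It follows that $\mathbb P(|c_v|>d^{-2})\ge p(s/2)$. Therefore
$$\rho_v(s)-p(s)\ge p(s/2)\,\big[\mathbb P(|sZ+d^{-2}|>1)-p(s)\big].$$
The right side is positive, continuous in $s$, and independent of $N$. ∎

### D. Proof of Theorem 5

Write an exact matrix as $x_{v,S}=x_{0,S}-(\alpha/\tau)f_v$ and $x_{v,S^c}=0$. It is a fixed point of (7) if and only if $F$ solves (9) with $R=W$ and $\gamma=\tau$, and
$$|G_{v,i}|\le1\quad(v\in\mathcal V,\ i\notin S),\qquad G_{v,i}:=\sum_wW_{v,w}\,a_{w,i}^{\mathsf T}B_wf_w.$$
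By Lemma 9, w.h.p. $F$ is determined by $B$, and it does not depend on $\alpha$. Given $B$, the $G_{v,i}$ are centered Gaussians, independent over $i$. Their variance is
$$(1+o(1))\,s^2\sum_wW_{v,w}^2=(1+o(1))\,s^2(P^4)_{v,v}.$$

(a) We have $s^2\ge k/m$. At a node attaining $\omega$, the variance is thus at least $(1-o(1))/((2-\varepsilon)\log n)$. Each of the $n-k$ independent constraints at that node fails with probability at least $n^{-1+\varepsilon/2-o(1)}$. Hence w.h.p. one of them fails.

(b) Since $\omega\ge1/N$, we have $Nm/k\to\infty$ and $s^2\sim k/m$. All variances are then at most $(1+o(1))/((2+\varepsilon)\log n)$. By a union bound, w.h.p. all $n^{1+o(1)}$ constraints hold strictly. For small $\alpha$, the matrix $X$ defined by $F$ has the correct signs and is an exact fixed point.

By strictness, one step of (7) maps a neighborhood of $X$ into the set of exact matrices. There is only one exact fixed point, so $X$ is an isolated fixed point.

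Finally, (7) is the composition of three firmly nonexpansive maps: the gradient step, since $\tau\|A_v\|^2<1$ by (8); multiplication by $W$, since $0\preceq W\preceq I$; and $\eta_\alpha$. Such a composition is an averaged map. Its set of fixed points is convex, and when this set is nonempty all orbits converge to points of it [2]. A convex set with an isolated point is a singleton. Every orbit therefore converges to $X$, and it is exact after finitely many steps. ∎
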